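# Instance-Optimal Quantum Spectrum Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectrum tester receives copies of an unknown quantum state and decides whether its eigenvalues have a given property. We show that one explicit metric governs the copy complexity of every such problem:
$$\mathrm D(\alpha,\beta)=\sup_{k\ge1}\Big|\sum_i\alpha_i^k-\sum_i\beta_i^k\Big|^{1/k}.$$
At constant accuracy, separating two arbitrary sets of spectra takes $\tilde\Theta(1/\mathrm D^2)$ copies, up to a small enlargement of one set. Enlarging both sets removes the logarithm. This gives nearly instance-optimal bounds for certifying any state up to a change of basis.

When the eigenvalues on one side are small compared with $\mathrm D$, the complexity is $\Theta(1/\mathrm D^2)$, with universal constants and no enlargement. For example, certifying a full-rank spectrum with $q$ levels takes $\Theta(d^{2-1/q}/\epsilon^{2/q})$ copies for $d^{-1/2}\ll\epsilon\ll1$.

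The main step is an indistinguishability bound valid for every pair of spectra. We prove it by applying the quantum Ingster–Suslina identity to non-Hermitian perturbations supported on directed cycles.

## 1 Introduction

In quantum state certification, a tester decides whether an unknown $d$-dimensional state equals a hypothesis $\sigma$ or is $\epsilon$-far from it. The worst-case copy complexity is $\Theta(d/\epsilon^2)$ [OW15, BOW19]. O'Donnell and Wadhwa [OW25] gave nearly tight bounds for each individual $\sigma$.

Those bounds assume that the tester knows the eigenbasis of $\sigma$. Many hypotheses concern only the eigenvalues: that a state is maximally mixed on some subspace, that it has a prescribed entanglement spectrum, or that its entropy is small. Recent work has settled several such problems in the worst case [FOW26, Wan26, BST26]. However, its lower bounds use specially constructed random ensembles, and they do not allow one to prescribe the spectrum. Even the hardness of distinguishing two fixed spectra with matching moments was identified as an obstacle in [FOW26, Section 1.1.2]. We therefore ask:

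> *Given two spectra, or two sets of spectra, how many copies does it take to tell them apart?*

### 1.1 Our Results

A *spectrum* is a probability vector in $\mathbb R^d$, sorted in nonincreasing order.

**Definition 1.1 (Spectrum testing).** Let $\mathcal A,\mathcal B$ be nonempty sets of spectra. A tester receives copies of a state whose spectrum lies in $\mathcal A\cup\mathcal B$. It must identify the set with probability at least $2/3$, and may use entangled measurements. We write $n^*(\mathcal A,\mathcal B)$ for the least number of copies that suffices.

Put $p_k(\alpha)=\sum_i\alpha_i^k$, and define the *power-sum distance*
$$\mathrm D(\alpha,\beta)=\sup_{k\ge1}|p_k(\alpha)-p_k(\beta)|^{1/k},\qquad \mathrm D(\mathcal A,\mathcal B)=\inf_{\alpha\in\mathcal A,\ \beta\in\mathcal B}\mathrm D(\alpha,\beta).$$
Let $\mathcal B^\eta$ be the set of spectra within $\ell_1$ distance $\eta$ of $\mathcal B$. Constants are universal unless we say otherwise.

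**Theorem 1.2 (Every spectrum testing problem).** Suppose that $\mathcal A$ and $\mathcal B$ are at $\ell_1$ distance at least $\epsilon>0$. For $0<\eta\le1$, put $r_1=\mathrm D(\mathcal A,\mathcal B^\eta)$ and $r_2=\mathrm D(\mathcal A^\eta,\mathcal B^\eta)$. Then
$$\Omega\left(\frac{\epsilon}{\mathrm D(\mathcal A,\mathcal B)^2}\right)\le n^*(\mathcal A,\mathcal B)\le O\left(\min\left\{\frac{\log(2/(\eta r_1))}{\eta^2r_1^2},\ \frac1{\eta^3r_2^2}\right\}\right).$$

The theorem assumes nothing about dimension, rank or condition number. Fix constants $\epsilon$ and $\eta<\epsilon/2$. The upper bound is then within a logarithm of the lower bound for $(\mathcal A,\mathcal B^\eta)$, and within a constant of the lower bound for $(\mathcal A^\eta,\mathcal B^\eta)$. In this sense every spectrum testing problem is only as hard as its hardest pair.

The first upper bound leaves $\mathcal A$ unchanged, so it applies to an exact hypothesis. To *$\epsilon$-certify* $\alpha$ means to test $\{\alpha\}$ against all spectra at $\ell_1$ distance at least $\epsilon$. Define
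$$r_\epsilon(\alpha)=\inf\{\mathrm D(\alpha,\beta):\|\alpha-\beta\|_1\ge\epsilon\}.$$

**Corollary 1.3 (Instance-optimal spectrum certification).** Let $0<\epsilon\le 1$, and let $\alpha$ be any spectrum for which an $\epsilon$-far spectrum exists. The copy complexity $n$ of $\epsilon$-certifying $\alpha$ satisfies
$$\Omega\left(\frac{\epsilon}{r_\epsilon(\alpha)^2}\right)\le n\le O\left(\frac{\log(d/\epsilon)}{\epsilon^2\,r_{\epsilon/2}(\alpha)^2}\right).$$

All of our lower bounds follow from one inequality. Let
$$\bar\rho_\alpha^{(n)}=\mathbb E_U\big(U\operatorname{diag}(\alpha)U^\dagger\big)^{\otimes n},\qquad m_\alpha(r)=\sum_{i:\,\alpha_i\le r}\alpha_i,$$
where $U$ is Haar random.

**Theorem 1.4 (Any two spectra).** For all spectra $\alpha\ne\beta$, all $r\ge\mathrm D(\alpha,\beta)$ and all $n\geq1$,
$$\mathrm d_{\rm tr}\big(\bar\rho_\alpha^{(n)},\bar\rho_\beta^{(n)}\big)\le O\Big(r\sqrt{n/m_\alpha(r)}\Big).$$

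For small $\epsilon$, the general upper and lower bounds differ by a polynomial in $1/\epsilon$. We do not close this gap in full generality. It disappears, together with the logarithm and the enlargement, when the hypothesis has no large eigenvalue.

**Theorem 1.5 (Tight bound).** If every eigenvalue of every spectrum in $\mathcal A$ is at most $\mathrm D(\mathcal A,\mathcal B)/64$, then
$$n^*(\mathcal A,\mathcal B)=\Theta\big(\mathrm D(\mathcal A,\mathcal B)^{-2}\big).$$

No bound is needed on the eigenvalues of spectra in $\mathcal B$. Here are two explicit consequences.

**Corollary 1.6 (Matching moments).** Suppose that $\alpha,\beta$ have entries at most $\kappa/d$, and that $p_j(\alpha)=p_j(\beta)$ for $j<k$. Distinguishing them takes $\Omega(d^{2-2/k}/\kappa^2)$ copies. If $k$ and $\kappa$ are fixed and $|p_k(\alpha)-p_k(\beta)|=\Omega(d^{1-k})$, the complexity is $\Theta(d^{2-2/k})$ as $d\to\infty$.

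**Corollary 1.7 (Spectra with finitely many levels).** Fix distinct $\xi_1,\dots,\xi_q\ge0$ and weights $w_j>0$ with $\sum_jw_j=\sum_jw_j\xi_j=1$. Let $\alpha$ have eigenvalue $\xi_j/d$ with multiplicity $w_jd$. Put $k_0=2q$ if all $\xi_j$ are positive, and $k_0=2q-1$ otherwise. For $C/\sqrt d\le\epsilon\le c$, the copy complexity of $\epsilon$-certifying $\alpha$ is
$$\Theta\big(d^{\,2-2/k_0}/\epsilon^{4/k_0}\big).$$
Here $c$, $C$ and the implied constants depend only on the $\xi_j$ and $w_j$.

The case $k_0=2$ is mixedness testing. The case $k_0=3$ says that testing whether a state is maximally mixed on some subspace of dimension $d/2$ takes $\Theta((d/\epsilon)^{4/3})$ copies. The maximally mixed state is the hardest hypothesis when the basis is known. When the basis is unknown, it is the easiest member of this family.

### 1.2 Related Work

**Symmetric properties of distributions.** Valiant's "wishful thinking" theorem [Val08] says that distributions with small probabilities and similar moments cannot be distinguished by a symmetric tester. He used it to construct a canonical tester for symmetric properties. Theorems 1.4 and 1.2 play these two roles for quantum states. Instance-optimal identity testing originates in [VV17].

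**Spectrum testing and estimation.** Mixedness testing was studied in [CHW07, OW15]. The exponent $2-2/k$ appears in [AISW20] as the cost of estimating a Rényi entropy of integer order $k$. Pelecanos, Tan, Tang and Wright [PTTW25] gave numerical evidence for superlinear lower bounds on fixed pairs of spectra with matching moments. Corollary 1.6 proves such a bound for every pair of this kind.

Fanizza, O'Donnell and Wadhwa [FOW26] proved an $\Omega(d^{2-4/(k+4)})$ bound for certain random ensembles matching $k-1$ moments, and Lee and Jo [LJ26] obtained a nearly quadratic bound for spectrum estimation. The closest result to Theorem 1.4 is the master theorem of Wang [Wan26]. It turns two distributions with $\Omega(\log d)$ matching moments into indistinguishable ensembles, and gives tight bounds for several functionals. Theorem 1.4 applies to arbitrary prescribed spectra, with any number of exactly or approximately matching moments. Improved spectrum estimators appear in [PSTW26], and an optimal one in [BST26].

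**State certification.** Our starting point is the quantum Ingster–Suslina identity of [OW25]. Lemma 4.1 below is its Poissonized form, with complex perturbations allowed.

## 2 Technical Overview

### 2.1 The Barrier for Prior Methods

The quantum Ingster–Suslina method compares one state with a mixture of states far from it. Any such problem can be solved with $O(d/\epsilon^2)$ copies by certification. As observed in [FOW26], a point-versus-mixture argument therefore cannot prove a superlinear bound.

### 2.2 Our Lower Bound

The acceptance probability of a unitarily invariant tester is a polynomial in the traces $\operatorname{tr}X^k$. It thus makes sense for non-Hermitian $X$, and the Ingster–Suslina identity still holds there.

Perturb a diagonal matrix along a directed cycle $i_1\to\cdots\to i_s\to i_1$. This leaves the first $s-1$ power sums unchanged. There are many cycles of length $s$. They all probe the tester in a similar way, but the identity shows that they correspond to orthogonal directions. By Bessel's inequality, the derivative along a random cycle is small. This derivative is a divided difference, so Newton interpolation turns the estimate into a bound on the tester's sensitivity to each power sum.

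Bounds from higher derivatives go back to Bhattacharyya [Bha46], and the link between matrix derivatives and divided differences to Daleckii and Krein [DK65].

We cannot simply integrate this bound from $\alpha$ to $\beta$. In power-sum coordinates, the segment between them may leave the set of real spectra. Rounding gives a path of real spectra that stays near the segment, but this path can be very long. We therefore carry a high-order Taylor polynomial along the path, in the manner of Whitney [Whi34]. Its value changes at an exponentially small rate, which outweighs the length of the path. Disjoint cycles supply the required bounds on higher derivatives.

### 2.3 Upper Bound

With $n$ copies, one can estimate the characteristic polynomial to small relative error throughout the half-plane $\operatorname{Im}z\ge C/\sqrt n$. We also estimate the large eigenvalues directly. If two spectra both fit these estimates, a smooth cutoff lets us combine the large eigenvalues of one with the small eigenvalues of the other. The result is close to the first in $\mathrm D$ and close to the second in $\ell_1$. Treating large and small values separately follows classical work such as [Val08, HJW18].

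**Organization.** Section 3 gives background. Section 4 proves the derivative bounds, and Section 5 the lower bounds. Section 6 proves the upper bounds, and Section 7 the corollaries.

## 3 Preliminaries

We use $p_k$ and $\mathrm D$ for arbitrary vectors in $\mathbb R^d_{\ge0}$.

### 3.1 Spectra and Counting Functions

Measures are finitely supported on $[0,\infty)$. For a vector $x$, let $\mu_x$ place a unit mass at each $x_i$. For a nonnegative measure $\mu$, its *counting function* is $N_\mu(s)=\mu((s,\infty))$, and we write $N_x=N_{\mu_x}$. For $k\ge1$,
$$\int s^k\,d\mu=\int_0^\infty ks^{k-1}N_\mu(s)\,ds.\tag{3.1}$$
Define
$$W(\mu,\mu')=\int_0^\infty|N_\mu-N_{\mu'}|\,ds=\sup\Big\{\int f\,d(\mu-\mu'):f(0)=0,\ f\text{ is 1-Lipschitz}\Big\}.$$
For sorted vectors, $W(\mu_x,\mu_{x'})=\|x-x'\|_1$. Every nonincreasing, right-continuous step function with values in $\{0,\dots,d\}$ that is eventually zero is the counting function of a sorted vector.

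**Fact 3.1.** If spectra satisfy $\mathrm D(\alpha,\beta)\le r$, their entries larger than $r$ coincide. Hence $m_\alpha(r)=m_\beta(r)\ge\frac12\|\alpha-\beta\|_1$.

*Proof.* If $s>0$ is the largest value with different multiplicities in $\alpha$ and $\beta$, then $|p_k(\alpha)-p_k(\beta)|^{1/k}\to s$. Thus $s\le r$. ∎

We use the following result on truncated spectrum estimation.

**Lemma 3.2 ([OW16]).** There is a measurement on $n$ copies of a state with spectrum $\alpha$ whose output $\hat\alpha$ satisfies $\mathbb E\sum_{i\le k}|\hat\alpha_i-\alpha_i|=O(k/\sqrt n)$ for every $1\le k\le d$.

### 3.2 Divided Differences

Fix $x\in\mathbb R^d_{\ge0}$. A *functional* is a linear functional on polynomials in one variable $z$. A *list* $S=(i_1,\dots,i_s)$ is a sequence of distinct indices, and $S|j$ denotes its first $j$ entries.

Let $\delta_S$ be the divided difference at the nodes $x_{i_1},\dots,x_{i_s}$, which may coincide. Explicitly,
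$$\delta_S(z^{k-1})=h_{k-s}(x_{i_1},\dots,x_{i_s}),$$
where $h_j$ is the complete homogeneous symmetric polynomial, taken to be zero for $j<0$. In particular, $\delta_{(i)}$ is evaluation at $x_i$.

For a functional $g$, let $I_Sg$ be the functional that applies $g$ to the Hermite interpolant at the nodes of $S$. It does not depend on the order of $S$, and it is zero if $S$ is empty. Newton's interpolation formula and its remainder read
$$I_Sg=\sum_{j=1}^{|S|}g_{S,j},\qquad g_{S,j}=g\Big(\prod_{l<j}(z-x_{i_l})\Big)\,\delta_{S|j},\tag{3.2}$$
$$\delta_{(i)}-I_S\delta_{(i)}=\prod_{l\in S}(x_i-x_l)\cdot\delta_{(S,i)}\qquad(i\notin S).\tag{3.3}$$

## 4 An Ingster–Suslina Method for Invariant Tests

For a complex $d\times d$ matrix $X$, define
$$\mathcal P(X)=e^{-\operatorname{tr}X}\bigoplus_{j\ge0}\frac{X^{\otimes j}}{j!}.$$
If $X\succeq0$, this is a state. It consists of a Poisson number of copies of $X/\operatorname{tr}X$, with mean $\operatorname{tr}X$.

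Let $0\preceq T\preceq 1$ act on $n$ copies and commute with every $U^{\otimes n}$. Choose $J$ so that $\Pr[n\le\mathrm{Poi}(2n)\le J]\ge1/2$. Let $\mathbf T$ equal $T\otimes1$ on the summands with $n\le j\le J$, and zero on the others. Put $F(X)=\operatorname{tr}(\mathbf T\mathcal P(X))$. For states $\rho$ and $\rho'$,
$$|\operatorname{tr}(T\rho^{\otimes n})-\operatorname{tr}(T\rho'^{\otimes n})|\le2\,|F(2n\rho)-F(2n\rho')|.\tag{4.1}$$

On Hermitian matrices, $\operatorname{tr}(TX^{\otimes n})$ is a symmetric polynomial in the eigenvalues. It is therefore a polynomial in $\operatorname{tr}X,\dots,\operatorname{tr}X^d$, and this polynomial identity extends to all complex $X$. Hence
$$F(X)=f(\operatorname{tr}X,\dots,\operatorname{tr}X^d)$$
for an entire function $f$. We write $F(x)$ for $F(\operatorname{diag}x)$. For functionals $\ell_1,\dots,\ell_q$, define the symmetric multilinear form
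$$\Phi_x[\ell_1,\dots,\ell_q]=\sum_{k_1,\dots,k_q=1}^d(\partial_{k_1}\cdots\partial_{k_q}f)\big(p_1(x),\dots,p_d(x)\big)\prod_{j=1}^q\ell_j(k_jz^{k_j-1}).$$
For $q=0$ this is $F(x)$. Along a smooth path $x(u)$, with the $\ell_j$ fixed, the chain rule gives
$$\frac d{du}\Phi_x[\ell_1,\dots,\ell_q]=\Phi_x[\ell_1,\dots,\ell_q,v],\qquad v=\sum_i\dot x_i\,\delta_{(i)}.\tag{4.2}$$

### 4.1 Complex Perturbations

For a set of directed edges $\Gamma\subseteq[d]^2$, let $F_\Gamma(x)$ be the Taylor coefficient of $\prod_{(i,j)\in\Gamma}\Delta_{ij}$ in $F(\operatorname{diag}x+\Delta)$.

**Lemma 4.1.** For all $x\in\mathbb R^d_{\ge0}$,
$$\sum_\Gamma|F_\Gamma(x)|^2\prod_{(i,j)\in\Gamma}x_i\le1.$$

*Proof.* By continuity, assume that $X=\operatorname{diag}x$ is invertible. Let $V(\Delta)=\mathcal P(X)^{-1/2}\mathcal P(X+\Delta)$. Locally uniformly in $\Delta$, its $j$th block has Hilbert–Schmidt norm at most $C^{j+1}/\sqrt{j!}$ for some $C$. So $V$ is an entire function with values in the Hilbert–Schmidt operators. Summing over the blocks gives
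$$\langle V(\Delta),V(\Delta')\rangle=\exp\operatorname{tr}\big((X+\Delta^\dagger)X^{-1}(X+\Delta')-X-\Delta^\dagger-\Delta'\big)=\exp\sum_{i,j}\frac{\overline{\Delta_{ij}}\,\Delta'_{ij}}{x_i}.$$
Comparing coefficients, the Taylor coefficients $V_\Gamma$ are orthogonal, with $\|V_\Gamma\|_2^2=\prod_{(i,j)\in\Gamma}x_i^{-1}$. Finally,
$$F(X+\Delta)=\langle\mathcal P(X)^{1/2}\mathbf T,V(\Delta)\rangle,\qquad\|\mathcal P(X)^{1/2}\mathbf T\|_2\le1.$$
The claim is Bessel's inequality. ∎

### 4.2 Derivatives Along Cycles

**Lemma 4.2.** For all $x\in\mathbb R^d_{\ge0}$ and positive integers $s_1,\dots,s_q$,
$$\sum_{S_1,\dots,S_q}\big|\Phi_x[\delta_{S_1},\dots,\delta_{S_q}]\big|^2\prod_{j=1}^q\prod_{i\in S_j}x_i\le q!\,s_1\cdots s_q,$$
where the sum is over disjoint lists of lengths $s_1,\dots,s_q$.

*Proof.* Close each list into a directed cycle, so that a list of length one becomes a loop. Let $\Gamma$ be the union of these cycles. Take $\Delta$ supported on $\Gamma$, and let $\gamma_j$ be the product of its entries on the $j$th cycle. With $X=\operatorname{diag}x$, the matrix $X+\Delta$ is block diagonal, and
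$$\frac{\det(1-u(X+\Delta))}{\det(1-uX)}=\prod_{j=1}^q\left(1-\frac{\gamma_ju^{s_j}}{\prod_{i\in S_j}(1-ux_i)}\right).$$
Take logarithms and compare coefficients of $u^k$:
$$\operatorname{tr}(X+\Delta)^k=p_k(x)+\sum_{j=1}^q\Big(\gamma_j\,\delta_{S_j}(kz^{k-1})+O(\gamma_j^2)\Big).$$
The coefficient of $\gamma_1\cdots\gamma_q$ in $F(X+\Delta)$ is therefore $F_\Gamma(x)=\Phi_x[\delta_{S_1},\dots,\delta_{S_q}]$.

Each $\Gamma$ arises from at most $q!\,s_1\cdots s_q$ families of lists, since one only chooses an order of the cycles and a starting point on each. Now apply Lemma 4.1. ∎

### 4.3 Random Cycles

Fix $R,M>0$ and put $\tau=8R/\sqrt M$. Call a functional $g$ *small* if $|g(z^h)|\le4R^{h+1}$ for all $h\ge0$. Call a random family of lists of fixed lengths *spread at $x$* if:

- its indices are always distinct, and satisfy $x_i\le R$;
- any $h$ given positions take given values $i_1,\dots,i_h$ with probability at most $\prod_{l=1}^h(4x_{i_l}/M)$.

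Dropping, truncating or concatenating lists preserves this property.

**Lemma 4.3.** Let $(S_1,\dots,S_q,S)$ be spread at $x$, where $S$ may be empty. Let $g$ be small, and let $1\le s_j\le|S_j|$. Then
$$\mathbb E\,\big|\Phi_x[g_{S_1,s_1},\dots,g_{S_q,s_q}]\big|\le\sqrt{q!}\;\tau^{s_1+\dots+s_q}.\tag{4.3}$$
Suppose also that $v=\sum_ic_i\sqrt{x_i}\,\delta_{(i)}$, where $c$ is deterministic and supported on indices with $x_i\le R$ that never occur in the lists. Then
$$\mathbb E\,\big|\Phi_x[g_{S_1,s_1},\dots,g_{S_q,s_q},v-I_Sv]\big|\le\|c\|_2\sqrt{(q+1)!}\;\tau^{|S|+s_1+\dots+s_q}.\tag{4.4}$$

*Proof.* Expanding the product in (3.2) shows that $g_{S_j,s}$ is $\delta_{S_j|s}$ times a scalar of modulus at most $4R(2R)^{s-1}$. By spreadness and Lemma 4.2,
$$\mathbb E\,\big|\Phi_x[\delta_{S_1|s_1},\dots,\delta_{S_q|s_q}]\big|^2\le q!\prod_js_j(4/M)^{s_j}.$$
Since $\sqrt s\le2^{s-1}$, we have $4R(2R)^{s-1}\sqrt s\,(4/M)^{s/2}\le\tau^s$. This proves (4.3).

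For (4.4), put $s=|S|$. The same argument, now also summing over $i$, gives
$$\sum_{i\in\operatorname{supp}c}x_i\,\mathbb E\,\big|\Phi_x[\delta_{S_1|s_1},\dots,\delta_{S_q|s_q},\delta_{(S,i)}]\big|^2\le(q+1)!\,(s+1)(4/M)^s\prod_js_j(4/M)^{s_j}.$$
The scalar in (3.3) has modulus at most $R^s$, and $R^s\sqrt{s+1}\,(4/M)^{s/2}\le\tau^s$. Cauchy–Schwarz over $i$ completes the proof. ∎

When $\tau\le1/4$, we can sum these bounds over $s_j$. Each argument $I_{S_j}g$ then contributes a factor of at most $2\tau$.

## 5 Lower Bound

We prove Theorem 1.4. The trace distance between $\bar\rho^{(n)}_\alpha$ and $\bar\rho^{(n)}_\beta$ is attained by a test $T$ commuting with every $U^{\otimes n}$. Let $F$ be the associated function from Section 4, and set
$$a=2n\alpha,\quad b=2n\beta,\quad R=2nr,\quad M=2n\,m_\alpha(r),\quad Q=M/R,\quad\tau=8R/\sqrt M.$$
By (4.1), it suffices to show that
$$|F(a)-F(b)|=O(\tau).\tag{5.1}$$
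Since $F(a),F(b)\in[0,1]$, we may assume that $\tau\le1/4$.

Call $i$ *light* if $a_i\le R$. By Fact 3.1, $a$ and $b$ agree on all other indices. On the light indices, each has entries at most $R$ and total mass $M$. Also, $|p_k(a)-p_k(b)|\le R^k$ for all $k$.

We join two vectors $x^0,x^1$ by the path on which every $\sqrt{x_i}$ is linear in $u\in[0,1]$. On this path,
$$\dot x_i=c_i\sqrt{x_i},\qquad\|c\|_2^2=4\sum_i\Big(\sqrt{x^1_i}-\sqrt{x^0_i}\Big)^2\le4\|x^1-x^0\|_1.\tag{5.2}$$

Suppose first that $Q<20$, and join $a$ to $b$ directly. Lemma 4.2 with $q=s_1=1$ and Cauchy–Schwarz give
$$|F(a)-F(b)|\le\|c\|_2\le\sqrt{8M}=Q\tau/\sqrt8=O(\tau).$$
From now on, assume that $Q\ge20$.

### 5.1 A Path of Real Spectra

**Lemma 5.1.** There are nonnegative vectors $a=x^0,x^1,\dots,x^L=b$, with $L\le5Q$, and sets $H_1,\dots,H_L$ of light indices, such that for every $l$:

1. $x^{l-1}$ and $x^l$ differ only on light indices outside $H_l$, their light entries are at most $R$, and $\|x^l-x^{l-1}\|_1\le2R$;
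2. $\sum_{i\in H_l}x^l_i\ge3M/8$;
3. every $x$ lying coordinatewise between $x^{l-1}$ and $x^l$ satisfies $|p_k(x)-p_k(b)|\le4kR^k$ for all $k\ge1$.

*Proof.* Let $L_0=\lceil2Q\rceil$. For $0\le j\le L_0$, let $y^j$ be the sorted vector with counting function
$$\big\lfloor(1-j/L_0)N_a+(j/L_0)N_b\big\rfloor.$$
These functions all equal $N_a$ on $[R,\infty)$. So only light entries vary, and they stay in $[0,R]$.

By (3.1), the floor changes the $k$th power sum by at most $R^k$. Therefore
$$|p_k(y^j)-p_k(b)|\le2R^k,\qquad\|y^j-y^{j-1}\|_1\le\frac{\|a-b\|_1}{L_0}+R\le2R.$$
Any $x$ between $y^{j-1}$ and $y^j$ thus satisfies $|p_k(x)-p_k(b)|\le2R^k+2kR^k\le4kR^k$.

Apply this with $k=1$ to the coordinatewise minimum of $y^{j-1}$ and $y^j$. Its light mass is at least $M-4R$. Split the light indices greedily into two sets, on each of which this minimum has mass at least $(M-5R)/2\ge3M/8$. Pass from $y^{j-1}$ to $y^j$ in two steps, updating one set at a time, and let $H_l$ be the set held fixed. There are $2L_0\le5Q$ steps in total. ∎

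Define $g^x(\phi)=\sum_i\int_{x_i}^{b_i}\phi(z)\,dz$. Then $g^x(kz^{k-1})=p_k(b)-p_k(x)$. By part 3 of the lemma, $g^x$ is small everywhere on the path.

### 5.2 A Randomized Taylor Polynomial

Let $K=\lfloor\sqrt Q/4\rfloor\ge1$. For each step $l$, draw a family $\mathbf S^l$ of $K$ lists of length $K$ as follows. Draw $K^2$ indices successively from $H_l$, with probabilities proportional to $x_i^l$. Exclude the indices already drawn and, if $l>1$, those in $\mathbf S^{l-1}$. Cut the sequence into $K$ lists, and put the lists in an independent uniformly random order.

At each draw, the available mass is at least $3M/8-2K^2R\ge M/4$. Conditionally on all earlier draws, index $i$ is therefore chosen with probability at most $4x_i^l/M$. The entries in $H_l$ do not change during step $l$. Consequently:

- $\mathbf S^l$ is spread at every point of step $l$, its lists are exchangeable, and it contains no moving index;
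- the joint family $(\mathbf S^l,\mathbf S^{l+1})$ is spread at $x^l$.

For $x$ in step $l$, write $\mathbf S^l=(S_1,\dots,S_K)$ and define
$$G_l(x)=\sum_{q=0}^K\frac1{q!}\,\mathbb E\,\Phi_x[I_{S_1}g^x,\dots,I_{S_q}g^x].$$
Without the interpolation operators, this would be the order-$K$ Taylor approximation to $F(b)$ at $x$, in power-sum coordinates. Since $g^b=0$, and by (4.3),
$$G_L(b)=F(b),\qquad|G_1(a)-F(a)|\le\sum_{q\ge1}\frac{(2\tau)^q}{\sqrt{q!}}\le4\tau.\tag{5.3}$$
The next two lemmas show that the value barely changes along the path.

**Lemma 5.2 (Changing the lists).** For $1\le l<L$, we have $|G_l(x^l)-G_{l+1}(x^l)|=O(\tau^{K+1})$.

*Proof.* Write $g=g^{x^l}$. In the term of order $q$, replace the old lists by the new ones, one at a time. Let $S$ be an old list and $S'$ its replacement. The concatenations $SS'$ and $S'S$ have the same nodes, so $I_{SS'}g=I_{S'S}g$. By (3.2),
$$I_Sg-I_{S'}g=\sum_{s=K+1}^{2K}\big(g_{S'S,s}-g_{SS',s}\big).$$
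By (4.3), one replacement changes the expectation by at most $\sqrt{q!}\,(2\tau)^{q-1}\cdot4\tau^{K+1}$. Multiply by $q/q!$ and sum over $q$. ∎

**Lemma 5.3 (Moving the eigenvalues).** For $1\le l\le L$, we have $|G_l(x^l)-G_l(x^{l-1})|=O(\sqrt R\,2^{-K})$.

*Proof.* Follow the path (5.2), for which $\|c\|_2^2\le8R$. Write $g=g^x$, and let $v$ be as in (4.2). Then $\dot g=-v$. The operators $I_{S_j}$ are constant along the path, since their nodes do not move.

Differentiating the term of order $q$ produces one term with the extra argument $v$. It also produces $q$ terms in which some $I_{S_j}g$ is replaced by $-I_{S_j}v$. These $q$ terms have equal expectations, by exchangeability and the symmetry of $\Phi_x$. Collecting terms,
$$\frac{d}{du}G_l(x)=\sum_{q=0}^{K-1}\frac1{q!}\,\mathbb E\,\Phi_x[I_{S_1}g,\dots,I_{S_q}g,\,v-I_{S_{q+1}}v]+\frac1{K!}\,\mathbb E\,\Phi_x[I_{S_1}g,\dots,I_{S_K}g,\,v].$$
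Apply (4.4), with $S$ empty for the last term. The derivative has modulus at most
$$\sqrt{8R}\left(\sum_{q=0}^{K-1}\frac{\sqrt{(q+1)!}}{q!}(2\tau)^q\tau^K+\frac{\sqrt{(K+1)!}}{K!}(2\tau)^K\right)=O(\sqrt R\,2^{-K}).$$
Integrate over $u\in[0,1]$. ∎

### 5.3 Instance-Optimal Lower Bound

*Proof of Theorem 1.4.* Combine (5.3) with Lemmas 5.2 and 5.3. Since $L\le5Q$ and $\sqrt R=\tau\sqrt Q/8$,
$$|F(a)-F(b)|\le4\tau+O\big(\tau\,Q^{3/2}\,2^{-\sqrt Q/4}\big)=O(\tau).$$
This is (5.1). ∎

*Proof of the lower bounds in Theorems 1.2 and 1.5.* A successful tester forces $\mathrm d_{\rm tr}(\b\rho_\alpha^{(n)},\bar\rho_\beta^{(n)})\ge1/3$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Taking $r=\mathrm D(\alpha,\beta)$ in Theorem 1.4 gives $n=\Omega(m_\alpha(r)/r^2)$. In Theorem 1.2 we have $m_\alpha(r)\ge\epsilon/2$ by Fact 3.1, and in Theorem 1.5 we have $m_\alpha(r)=1$. Take the supremum over pairs. ∎

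## 6 Upper Bound

### 6.1 Estimating the Characteristic Polynomial

Write $\chi_\alpha(z)=\prod_i(1-\alpha_i/z)=\sum_{k=0}^d(-z)^{-k}e_k(\alpha)$, where $e_k$ is the elementary symmetric polynomial. Unbiased estimation of symmetric polynomials by permutation observables is standard [OW15, BOW19]. We need the following variance bound.

**Lemma 6.1.** There is a measurement on $\mathrm{Poi}(n)$ copies whose output $\hat\chi$ is a real polynomial in $1/z$ with constant term $1$, with the following property. If the spectrum is $\alpha$, then
$$\mathbb E\left|\frac{\hat\chi(z)}{\chi_\alpha(z)}-1\right|^2\le2\theta(z),\qquad\theta(z)=\frac1n\sum_i\frac{\alpha_i}{|z-\alpha_i|^2},$$
for every $z\notin[0,\alpha_1]$ with $\theta(z)\le1/2$.

*Proof.* We may assume that $\rho=\operatorname{diag}\alpha$. Let $\Pi_k$ be the antisymmetric projector on $k$ copies, and let $E_k$ be its sum over all $k$-subsets of the available copies. Each $E_k$ is Hermitian, is a linear combination of permutations, and commutes with all permutations. So the $E_k$ can be measured jointly.

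Let $\hat e_k$ be the outcome of $k!\,n^{-k}E_k$, and put $\hat\chi(z)=\sum_{k=0}^d(-z)^{-k}\hat e_k$. Since $\operatorname{tr}(\Pi_k\rho^{\otimes k})=e_k(\alpha)$, this estimator is unbiased.

Let $B_{k,s}$ be the partial trace of $\Pi_k(1^{\otimes s}\otimes\rho^{\otimes(k-s)})$ over the last $k-s$ copies. Extracting the degree-$s$ part in $\Delta$ of $\operatorname{tr}(\Pi_k(\rho+\Delta)^{\otimes k})$ gives
$$\binom ks\operatorname{tr}(B_{k,s}\Delta^{\otimes s})=\sum_{J\subseteq[d],\ |J|=s}\det(\Delta_{J,J})\,e_{k-s}(\alpha_{-J}),$$
where $\alpha_{-J}$ omits the entries in $J$. The matrices $\Delta^{\otimes s}$ span the permutation-invariant operators. Hence $\binom ksB_{k,s}$ is supported on the antisymmetric subspace, with eigenvalue $e_{k-s}(\alpha_{-J})$ on the wedge of the basis vectors in $J$.

A pair of subsets of sizes $k,k'$ sharing $s$ copies contributes $\operatorname{tr}(B_{k,s}B_{k',s}\rho^{\otimes s})$ to the expectation of $E_kE_{k'}$. The expected number of such pairs is $n^{k+k'-s}/(s!\,(k-s)!\,(k'-s)!)$. Thus
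$$\mathbb E\,\hat e_k\hat e_{k'}=\sum_{J\subseteq[d]}\frac{|J|!}{n^{|J|}}\Big(\prod_{i\in J}\alpha_i\Big)e_{k-|J|}(\alpha_{-J})\,e_{k'-|J|}(\alpha_{-J}).$$
Summing over $k$ and $k'$,
$$\frac{\mathbb E|\hat\chi(z)|^2}{|\chi_\alpha(z)|^2}=\sum_{J\subseteq[d]}|J|!\prod_{i\in J}\frac{\alpha_i}{n|z-\alpha_i|^2}\le\sum_{s\ge0}\theta(z)^s\le1+2\theta(z).$$
Unbiasedness gives the claim. ∎

Our testers abort if the Poisson draw exceeds $100n$. This adds at most $0.01$ to their error probability.

*Proof of the upper bound in Theorem 1.5.* Put $r=\mathrm D(\mathcal A,\mathcal B)$. By Lemma 3.2, $O(r^{-2})$ copies estimate the largest eigenvalue to within $r/128$, with probability $0.9$. Output $\mathcal B$ if the estimate exceeds $3r/128$. Otherwise, we may assume that the true spectrum $\gamma$ has $\gamma_1\le r/32$.

Run Lemma 6.1 on fresh copies, with $n=C/r^2$. The function $h=\hat\chi/\chi_\gamma-1$ is holomorphic on $|z|\ge r/16$ and vanishes at infinity. Its mean square on the circle $|z|=r/16$ has expectation $O(1/C)$. By Parseval and Cauchy–Schwarz, this mean square bounds $\sup_{|z|\ge r/8}|h|^2$. For large $C$, with probability $0.9$,
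$$|\hat\chi/\chi_\gamma-1|\le1/10\quad\text{on }|z|\ge r/8.\tag{6.1}$$

Output $\mathcal A$ exactly when some $\alpha\in\mathcal A$ satisfies (6.1) in place of $\gamma$. This is correct if $\gamma\in\mathcal A$. If both $\alpha$ and $\gamma$ satisfy (6.1), then
$$\log\frac{\chi_\gamma(z)}{\chi_\alpha(z)}=\sum_{k\ge1}\frac{p_k(\alpha)-p_k(\gamma)}{kz^k}$$
has modulus at most $1$ on $|z|\ge r/8$. Cauchy's estimate gives $|p_k(\alpha)-p_k(\gamma)|\le k(r/8)^k\le(r/4)^k$. Hence $\gamma\notin\mathcal B$. ∎

### 6.2 Rounding and Combining Spectra

For a nonnegative measure $\mu$, let $[\mu]$ be the sorted vector with counting function $\min\{d,\lfloor N_\mu+1/2\rfloor\}$. This chooses a nearest point of $\{0,\dots,d\}$. Therefore, for every spectrum $\beta$,
$$\|[\mu]-\beta\|_1\le2W(\mu,\mu_\beta).\tag{6.2}$$

**Lemma 6.2 (Rounding).** Let $\mu,\mu'$ be nonnegative measures of mass at most $d+B$ that agree on $(r,\infty)$. Suppose that $|\int s^k\,d(\mu-\mu')|\le(Br)^k$ for all $k\ge1$. Then there is a sorted nonnegative vector $u$ with
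$$p_1(u)=p_1([\mu]),\qquad\mathrm D([\mu],u)=O_B(r),\qquad\|u-[\mu']\|_1\le|p_1([\mu])-p_1([\mu'])|.$$

*Proof.* The two rounded counting functions agree on $[r,\infty)$. Each differs from its original by at most $B+1$. By (3.1),
$$|p_k([\mu])-p_k([\mu'])|\le(Br)^k+2(B+1)r^k.$$
In particular, the sums differ by $e=O_B(r)$, and this difference comes from entries at most $r$.

If $[\mu']$ has the larger sum, decrease such entries by a total of $e$. If it has the smaller sum, it has such an entry, and we add $e$ to it. In either case $p_k$ changes by at most $ke(r+e)^{k-1}$. Sort the result, which cannot increase its distance from $[\mu']$. ∎

**Lemma 6.3 (Combining two spectra).** Let $0<\zeta\le1/56$, $0<w\le1/2$ and $y=\zeta w$. Put $b_i=\min\{1,(iw)^{-2}\}$. Suppose that spectra $\alpha,\beta$ satisfy $\sum_ib_i|\alpha_i-\beta_i|\le2\zeta$, and that $\chi_\beta/\chi_\alpha$ has a holomorphic logarithm of modulus at most $1$ on $\operatorname{Im}z\ge y$. Then:

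1. some spectrum $\beta'$ satisfies $\|\beta'-\beta\|_1\le56\zeta$ and $\mathrm D(\alpha,\beta')=O\big(w\sqrt{\ln(2/y)}\big)$;
2. some spectra $\alpha',\beta'$, within $56\zeta$ of $\alpha,\beta$ respectively, satisfy $\mathrm D(\alpha',\beta')=O(w/\sqrt\zeta)$.

*Proof.* Let $\nu=\mu_\beta-\mu_\alpha$, and let $\Lambda$ be the logarithm, so that $\Lambda'(z)=\int(z-s)^{-1}d\nu(s)$. Suppose that $f$ is holomorphic near the strip $|\operatorname{Im}z|\le y$, is real on the real axis, and decays rapidly in the strip together with $f'$. The residue theorem and integration by parts give
$$\Big|\int f\,d\nu\Big|=\frac1\pi\Big|\operatorname{Im}\int_{\mathbb R}(f'\Lambda)(x+iy)\,dx\Big|\le\int_{\mathbb R}|f'(x+iy)|\,dx.\tag{6.3}$$

Put $\psi(z)=e^{-z^2/w^2}$ and $\mu_0=(1-\psi)\mu_\alpha+\psi\mu_\beta$. Since $|\psi(x+iy)|\le e\cdot e^{-x^2/w^2}$, inequality (6.3) and the Gaussian moment bounds give
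$$\Big|\int s^k\psi\,d\nu\Big|\le C\big(Cw\sqrt{k+1}\big)^k\qquad(k\ge0).\tag{6.4}$$

Next, let $f$ be 1-Lipschitz with $f(0)=0$. The derivative of $f(1-\psi)$ at $s$ has modulus at most $3\min\{1,s^2/w^2\}$. As $\alpha_i,\beta_i\le1/i$, the dual formula for $W$ gives
$$W(\mu_0,\mu_\beta)\le3\sum_ib_i|\alpha_i-\beta_i|\le6\zeta.$$

For each part, we construct measures $\mu,\mu'$ that satisfy the hypotheses of Lemma 6.2 with $B=O(1)$, and also
$$W(\mu,\mu_\alpha)\le7\zeta,\qquad W(\mu',\mu_\beta)\le7\zeta.\tag{6.5}$$

*Part 1.* Put $\ell=\ln(2/y)>1$ and $r=w\sqrt\ell$. Let $\mu=\mu_\alpha$, and let $\mu'$ equal $\mu_0$ on $[0,r]$ and $\mu_\alpha$ on $(r,\infty)$. Then $W(\mu',\mu_0)\le2e^{-\ell}=y\le\zeta$, which gives (6.5).

The measure $\mu'-\mu$ is $\psi\nu$ restricted to $[0,r]$. For $0\le k\le2\ell$, the function $s^k\psi(s)$ decreases on $[r,\infty)$. The two spectra together have at most $2/r\le e^\ell$ entries above $r$. So $\int_{(r,\infty)}s^k\psi\,d|\nu|\le r^k$, and (6.4) gives
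$$\Big|\int s^k\,d(\mu'-\mu)\Big|\le C'(C'r)^k.$$
The case $k=0$ bounds the mass of $\mu'$. For $k>2\ell$, the same integral is at most $2r^{k-1}\le e^\ell r^k\le(2r)^k$.

*Part 2.* Put $r=w/\sqrt\zeta$ and $\omega(z)=r\tanh(z/r)$. With $\omega_*$ denoting pushforward, let
$$\mu=(1-\psi)\mu_\alpha+\omega_*(\psi\mu_\alpha),\qquad\mu'=(1-\psi)\mu_\alpha+\omega_*(\psi\mu_\beta).$$
These measures agree on $(r,\infty)$ and have mass at most $d+O(1)$, by (6.4). For $s\ge0$, we have $0\le\psi(s)(s-\omega(s))\le\psi(s)s^3/r^2\le\zeta s$. Hence $W(\mu,\mu_\alpha)\le\zeta$ and $W(\mu',\mu_0)\le\zeta$, which gives (6.5).

On the strip, $|\omega|\le r$ and $|\omega'|\le2$, because $y\le\pi r/4$. By (6.3),
$$\Big|\int s^k\,d(\mu'-\mu)\Big|=\Big|\int\omega^k\psi\,d\nu\Big|=O(kwr^{k-1}+r^k)\le(Br)^k.$$

*Conclusion.* In either part, apply Lemma 6.2. By (6.2) and (6.5), the vectors $[\mu]$ and $[\mu']$ are within $14\zeta$ of $\alpha$ and $\beta$. Thus $u$ is within $28\zeta$ of $[\mu']$.

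Divide $[\mu]$ and $u$ by their common sum to obtain $\alpha'$ and $\beta'$. That sum is within $14\zeta\le1/4$ of $1$. So normalization moves each vector by at most $14\zeta$, and multiplies $\mathrm D$ by at most $4/3$. In Part 1 we have $[\mu]=\alpha$, so $\alpha'=\alpha$. ∎

### 6.3 Proof of Upper Bound

*Proof of the upper bounds in Theorem 1.2.* Set $y=C_1/\sqrt n$, $\zeta=\eta/56$ and $w=y/\zeta$, and let $b_i$ be as in Lemma 6.3. Obtain $\hat\alpha$ and $\hat\chi$ from Lemmas 3.2 and 6.1. Call a spectrum $\gamma$ *plausible* if
$$\sum_ib_i|\hat\alpha_i-\gamma_i|\le\zeta\qquad\text{and}\qquad\sup_{\operatorname{Im}z\ge y}\left|\frac{\hat\chi(z)}{\chi_\gamma(z)}-1\right|\le\frac1{10}.$$
The tester outputs $\mathcal A$ exactly when $\mathcal A$ contains a plausible spectrum.

We first show that the true spectrum $\gamma$ is plausible with probability at least $0.8$, if $C_1$ is a large constant. The weights $b_i$ are nonincreasing and sum to at most $2/w$. Summation by parts in Lemma 3.2 gives
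$$\mathbb E\sum_ib_i|\hat\alpha_i-\gamma_i|=O\left(\frac1{w\sqrt n}\right)=O(\zeta/C_1).$$

Now let $h=\hat\chi/\chi_\gamma-1$. This is a rational function with real poles that vanishes at infinity. On the line $\operatorname{Im}z=y/2$, we have $\theta\le4/C_1^2$ and $\int\theta\,dx=2\pi/(ny)$. Cauchy's formula, Cauchy–Schwarz and Lemma 6.1 give
$$\mathbb E\sup_{\operatorname{Im}z\ge y}|h(z)|^2\le\frac1{2\pi y}\,\mathbb E\int_{\mathbb R}|h(x+iy/2)|^2dx\le\frac2{ny^2}=\frac2{C_1^2}.$$
Markov's inequality proves the claim.

Assume that the true spectrum is plausible. The tester can then err only if some $\alpha\in\mathcal A$ and some $\beta\in\mathcal B$ are both plausible. Such a pair satisfies the hypotheses of Lemma 6.3, provided that $w\le1/2$. The two parts of that lemma give
$$r_1=O\left(\frac{\sqrt{\log n}}{\eta\sqrt n}\right),\qquad r_2=O\left(\frac1{\eta^{3/2}\sqrt n}\right).$$
Take $n$ to be a large constant times either bound in Theorem 1.2. Then $w\le1/2$, since $r_1,r_2\le1$, and the corresponding inequality above fails. So no such pair exists. ∎

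## 7 Certification and Explicit Rates

*Proof of Corollary 1.3.* Apply Theorem 1.2 with $\mathcal A=\{\alpha\}$ and $\eta=\epsilon/2$. Then $r_1\ge r_{\epsilon/2}(\alpha)$. Fact 3.1 and the bound $m_\alpha(r)\le dr$ give $r_{\epsilon/2}(\alpha)\ge\epsilon/(4d)$, which controls the logarithm. ∎

*Proof of Corollary 1.6.* Put $r=\kappa d^{1/k-1}$. For $j\ge k$, we have $|p_j(\alpha)-p_j(\beta)|\le d(\kappa/d)^j\le r^j$. So Theorem 1.4 applies, with $m_\alpha(r)=1$. Under the additional assumption, $\mathrm D(\alpha,\beta)=\Theta(d^{1/k-1})$. This exceeds $64\kappa/d$ for large $d$, so Theorem 1.5 applies. ∎

*Proof of Corollary 1.7.* Constants in this proof may depend on the $\xi_j$ and $w_j$. We show that
$$r_\epsilon(\alpha)=\Theta\big((\epsilon^2d)^{1/k_0}/d\big).\tag{7.1}$$
For $\epsilon\ge C/\sqrt d$, this is at least $64\alpha_1$, and Theorem 1.5 gives the result.

Let $\pi$ be the probability measure with mass $w_j$ at $\xi_j$. For a spectrum $\beta$, let $\pi_\beta$ put mass $1/d$ at each $d\beta_i$. Then $W(\pi,\pi_\beta)=\|\alpha-\beta\|_1$.

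*Lower bound in (7.1).* Let $\beta$ be $\epsilon$-far from $\alpha$. Put $\lambda=\max\{1,d\,\mathrm D(\alpha,\beta)\}$ and $t=\lambda^{k_0}/d$. The moments of $\pi$ and $\pi_\beta$ of order at most $k_0$ differ by at most $t$. Consider
$$P(s)=\prod_{j:\,\xi_j>0}(s-\xi_j)^2\prod_{j:\,\xi_j=0}s.$$
This polynomial has degree $k_0\ge2$ and vanishes on the support of $\pi$. Hence $\int P\,d\pi_\beta=O(t)$.

Let $\operatorname{dist}(s)$ be the distance from $s$ to that support. On $[0,\infty)$ we have $\operatorname{dist}(s)^2=O(P(s))$. So moving each point of $\pi_\beta$ to its nearest $\xi_j$ costs $O(\sqrt t)$ in $W$.

Each Lagrange polynomial for the nodes $\xi_j$ changes by $O(\operatorname{dist}(s)+P(s))$ under this move. Its degree is $q-1\le k_0$. The resulting weights therefore differ from the $w_j$ by $O(\sqrt t+t)$. Thus $\epsilon=O(\sqrt t+t)$, and $\lambda^{k_0}=\Omega(\epsilon^2d)$. For $\epsilon\ge C/\sqrt d$, this forces $\lambda=d\,\mathrm D(\alpha,\beta)$ and gives the bound.

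*Upper bound in (7.1).* Assume that $\xi_1>0$. Treat all the weights and all the positive locations as variables, so that there are $k_0$ variables. Split the first atom equally between two points at distance $\sqrt t$ on either side of its location. The moments are polynomials in these variables and $t$.

At $\pi$, with $t=0$, the Jacobian of the moments of orders $0,\dots,k_0-1$ is a confluent Vandermonde matrix with columns scaled by nonzero weights. It is therefore invertible. By the implicit function theorem, for small $t$ we can change the variables by $O(t)$ so that these moments equal those of $\pi$.

The resulting probability measure $\pi'$ has mean $1$ and satisfies $W(\pi,\pi')=\Omega(\sqrt t)$. Its $k$th moment differs from that of $\pi$ by at most $C_2^kt$. Choose $t=\Theta(\epsilon^2)$ so that $W(\pi,\pi')\ge2\epsilon$.

Rescale $\pi'$ to a measure $\mu'$ of mass $d$ on $[0,O(1/d)]$. Its $k$th moment equals $p_k(\alpha)$ for $k<k_0$, and differs from it by at most $td(C_2/d)^k$ otherwise. Lemma 6.2 therefore applies to $\mu_\alpha$ and $\mu'$, with $r=O((\epsilon^2d)^{1/k_0}/d)$. It yields a spectrum $\beta$ with $\mathrm D(\alpha,\beta)=O(r)$.

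Since $\mu'$ is supported on $[0,O(1/d)]$, the rounding and the correction of the sum each move it by $O(1/d)$ in $W$. Hence $\|\alpha-\beta\|_1\ge2\epsilon-O(1/d)\ge\epsilon$. ∎
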